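# Sharp minimal cut bounds for planar ambush games with non-uniform rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—A traveler crosses a planar environment while an adversary occupies one ambush zone. Boidot, Marzuoli and Feron expressed the value of this game as the reciprocal of a minimal cut, for polygons, congruent disks, uniform reward and terminals on the boundary. We allow an arbitrary free space, a compact family of zones and any upper semicontinuous reward. Let $\ell$ be the least total inverse reward of a set of ambushes meeting every path. The value lies between $1/\ell$ and $m/\ell$. Here $m=1$ for connected zones and boundary terminals, $m=2$ for disks of arbitrary radii and round interior terminals, and $m=3$ for connected zones and interior terminals. Connectedness is required within the arena of the game. All three constants are optimal. We also prove sharp additive bounds. In the disk case with unit reward, $\ell$ is exactly the reciprocal of the value rounded up. The conjectured extension of the minimal cut formula to interior terminals is false, and these bounds measure its failure.**

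## I. Introduction

In a continuous ambush game, a traveler (BLUE) selects a path from a source $s$ to a sink $t$. At the same time an adversary (RED) selects a site, and collects the reward of that site if the path comes within its reach. Both players may randomize. A natural policy for RED is to take a set of sites that together block every path, and to draw one of them at random. Two questions arise:

- When is such a policy optimal?
- When it is not, how much can RED gain by playing otherwise?

The game goes back to Ruckle [2], who studied it on a rectangle. Boidot, Marzuoli and Feron [1] introduced obstacles, using the continuous flow theory of Strang [3] and Mitchell [4]. Their Theorem III.2 concerns a polygon with holes, terminals on the outer boundary, disks of one radius and unit reward. It states that the value is the reciprocal of the number of disks in a minimal cut. They note that their method does not adapt to non-uniform rewards. They also conjecture that the theorem extends to all bounded environments, with terminals on the boundary or not. Their statement needs an additional hypothesis even for polygons, because a disk can reach across the exterior of the polygon (Section IV-C).

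The closest results elsewhere concern paths in a finite plane graph, no two of which meet a common failure region. Bienstock [5] proved an approximate max-flow min-cut theorem of this kind. For congruent disks, Kobayashi and Otsuki [7] proved that the cut exceeds the flow by at most one, as conjectured in [6]. For connected regions, an additive bound of two was obtained in the work of Vass et al. [8] and Bérczi-Kovács et al. [9]. These results count paths and regions. They rest on min-max formulas with winding numbers, which appear earlier in McDiarmid, Reed, Schrijver and Shepherd [10]. The computation of a cheapest separating set of finitely many weighted regions is studied in [11], [12].

We borrow two ideas. The first is to obtain a planar flow from a distance potential, as in Hassin [13] and, on a covering space, Erickson [14]. The second is to compare a closed curve of large winding number with curves of winding number one, as in [7], [8]. For finitely many zones on a finite graph, our boundary case is an instance of this classical duality.

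The contributions are as follows. Throughout, the family of zones is compact, the reward is upper semicontinuous, the free space is arbitrary, and connectedness of a zone is meant within the arena. First, for boundary terminals and connected zones, the value is exactly $1/\ell$. Second, for interior terminals, it is at most $2/\ell$ when zones and terminals are round, and at most $3/\ell$ when zones are connected. These factors do not depend on how widely the reward varies. Third, we prove weighted additive bounds, which for disks and unit reward give the identity $\lceil 1/\mathcal V^*\rceil=\ell$. Fourth, every constant is shown to be optimal. Tightness for packings of separated paths would not imply this, since a mixed strategy can do better than every such packing.

Section II defines the game. Section III constructs BLUE's policy and proves the main result, Theorem III.1. Section IV contains the extremal examples and returns to the polygonal game of [1]. Section V concludes. Three auxiliary lemmas are proved in the Appendix.

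## II. Ambush Games in General Planar Environments

### A. Game description

**Definition II.1.** *(Arena)* With *boundary terminals*, the arena $\Omega$ is a closed Jordan domain in $\mathbb R^2$, and $s,t$ are disjoint closed arcs of its boundary.

With *interior terminals*, $s$ and $t$ are disjoint closed Jordan domains of the sphere $\mathbb R^2\cup\{\infty\}$, and $\Omega$ is the annulus left when their interiors are removed. Interior terminals are *round* if both are bounded by circles.

The *free space* $F$ is any subset of $\Omega\cap\mathbb R^2$. A *path* is a continuous map $\gamma:[0,1]\to F$ with $\gamma(0)\in s$ and $\gamma(1)\in t$. We assume that a path exists, and we assume nothing else about the obstacles $\Omega\setminus F$.

**Definition II.2.** *(Sites)* RED chooses a site $x$ in a nonempty compact metric space $X$. The site has a *zone* $Z_x\subset\mathbb R^2$ and a *reward* $\alpha(x)\in[0,\infty)$. The set $\{(x,z):z\in Z_x\}$ is compact and $\alpha$ is upper semicontinuous. RED receives $\alpha(x)$ from BLUE if the path meets $Z_x$, and $0$ otherwise.

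**Definition II.3.** *(Type)* We consider three types of games.

| Type $m$ | Terminals | Zones |
|---|---|---|
| 1 | boundary | every $Z_x\cap\Omega$ is connected or empty |
| 2 | interior and round | every $Z_x$ is a closed disk |
| 3 | interior | every $Z_x\cap\Omega$ is connected or empty |

In type 2 the disks may have different radii and may overlap the terminals. For any closed disk $D$, the set $D\cap\Omega$ is then path-connected or empty. Indeed, join two of its points by a segment, and replace each chord cut out by a terminal with an arc of that terminal's circle lying in $D$.

### B. Mathematical formulation

A strategy for RED is a Borel probability measure on $X$. A strategy for BLUE is a finitely supported distribution on paths. RED's strategies form a compact convex set in the weak topology. The expected payoff is affine in each strategy and upper semicontinuous in RED's. Under these conditions Fan's minimax theorem [15] gives $\max\inf=\inf\max$. We denote this value by $\mathcal V^*$.

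**Definition II.4.** *(Minimal cut)* The *capacity* of a site is $c(x)=1/\alpha(x)\in(0,\infty]$, and $c(B)=\sum_{x\in B}c(x)$ for finite $B\subset X$. A *cut* is a finite set of sites whose zones together meet every path. We put

$$\ell=\inf\{c(B):B\text{ is a cut}\},\qquad \bar c=\sup\{c(x):\alpha(x)>0\}.$$

For unit reward, $\ell$ is the least number of ambushes that block BLUE. It plays the role of the ambush-cardinality in [1].

Let $Z_x^\eta$ denote the closed Euclidean $\eta$-neighborhood of $Z_x$.

**Definition II.5.** *(Certificate)* A number $\lambda>0$ is *certified* by a nonempty finite set $P$ of paths and a number $\eta>0$ if $c(B)\ge\lambda$ whenever $B$ is finite and $\bigcup_{x\in B}Z_x^\eta$ meets every path of $P$.

**Lemma II.1.** *Every $\lambda\in(0,\ell)$ is certified. If $\ell<\infty$, some cut has capacity $\ell$. If in addition $\alpha$ takes finitely many values, then $\ell$ is certified.*

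The proof is in Appendix VI-A. The lemma lets us replace $F$ by a finite union of paths, which is why the obstacles need no regularity.

## III. Optimal Policies and Minimal Cuts

### A. Fences

Consider a game of type $m$. Fix a number $\lambda$ certified by $(P,\eta)$, and let $K\subset F$ be the union of the paths of $P$. Fix also $\beta\in(0,\lambda/m]$ and a set $X'$ of sites such that

$$c(x)\le\beta\quad\text{and}\quad c(x)<\lambda/m\qquad\text{for all }x\in X'.\tag{1}$$

Let $C=(\mathbb R/\mathbb Z)\times[0,1]$ be the flat cylinder. By a homeomorphism, identify $\Omega$ with $C$ in types 2 and 3, and with $[0,\frac12]\times[0,1]\subset C$ in type 1. The source is at height $0$ and the sink at height $1$.

The union of all zones is compact. Hence there is $\rho\in(0,\frac18)$ such that a point of $\Omega$ within cylinder distance $2\rho$ of $Z_x\cap\Omega$ lies in $Z_x^\eta$, for every $x$.

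In types 1 and 3, let $W_x$ be the closed $2\rho$-neighborhood of $Z_x\cap\Omega$ in $C$. In type 2, let $W_x=Z_x^\eta\cap\Omega$. In all cases $W_x$ contains that $2\rho$-neighborhood, and $W_x\cap K\subset Z_x^\eta$.

**Definition III.1.** *(Fence)* A fence is a closed curve in $C$ divided into finitely many consecutive curves, called *links*. Each link is either *free*, in which case it avoids $K$, or *labeled* by some $x\in X'$, in which case it lies in $W_x$. The *cost* of the fence is the sum of $c(x)$ over its labeled links, counted with repetition.

A closed curve of nonzero winding number meets every curve joining the two boundary circles of $C$. A fence can meet a path of $P$ only along a labeled link. The certificate therefore gives:

$$\text{a fence of nonzero winding number costs at least }\lambda.\tag{2}$$

To treat larger winding numbers we use a periodic version of the classical chord theorem (compare Hopf [16]). It is proved in Appendix VI-B.

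**Lemma III.1.** *Let $g:\mathbb R\to\mathbb R^2$ be continuous, with $g(u+1)=g(u)+(w,0)$ for an integer $w\ge2$. Then $g(v)=g(u)+(1,0)$ for some $u<v<u+1$.*

Thus a closed curve of winding number $w\ge2$ in a cylinder splits, at a double point, into loops of winding numbers $1$ and $w-1$.

**Proposition III.1.** (Cost of winding) *A fence of winding number $w\ge1$ costs at least $w\lambda-(w-1)(m-1)\beta$.*

*Proof.* By (2) and induction, it suffices to turn a fence of winding number $w\ge2$ into two fences of winding numbers $1$ and $w-1$, at an extra cost of at most $(m-1)\beta$.

*Type 1.* The segment $\{\frac34\}\times[0,1]$ avoids $K$ and every $W_x$. The fence meets this segment, and does so only in free links. Start the fence there, and lift it to a curve from abscissa $\frac34$ to abscissa $\frac34+w$. Cut the lift at a point of abscissa $\frac34+1$. Close up the projections of both parts by free links along the segment. There is no extra cost.

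*Type 3.* Split the fence by Lemma III.1. Each of the two cuts divides one link in two, and so adds at most $\beta$.

*Type 2.* For $x,y\in X'$ we have $c(x)+c(y)<\lambda$ by (1). Hence $W_x\cup W_y$ misses a path of $P$, and

$$\text{every closed curve in }W_x\cup W_y\text{ has winding number }0.\tag{3}$$

In particular, rerouting a piece of a curve within $W_x\cup W_y$ does not change its winding number. Also, $W_x\cup W_y$ contains neither boundary circle.

We first straighten the labeled links. Let $C^+=(\mathbb R/\mathbb Z)\times\mathbb R$, and let $r:C^+\to C$ be the vertical retraction. Take a link from $a$ to $b$ with label $x$. The Euclidean segment $[a,b]$ lies in the disk $Z_x^\eta$. If it enters the interior of a terminal, that terminal is a bounded disk, and the segment crosses it along a chord. The ends of the chord bound an arc $I\subset W_x$ of a boundary circle of $C$. Replace the chord with the semicircle in $C^+$ that has diameter $I$ and lies outside $C$. Here the semicircle is drawn in the flat coordinates of $C^+$.

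This gives a curve from $a$ to $b$ in $C^+$ whose image under $r$ lies in $W_x$. Replace every labeled link in this way. By (3), the resulting closed curve $\Gamma$ has winding number $w$. Moreover $r\circ\Gamma$ is a fence of the original cost.

We claim that if two straightened links meet, then their Euclidean segments meet. A common point in $C$ lies on both segments. A common point outside $C$ lies on two semicircles. Lift them to intersecting semicircles in the plane. Their diameters either coincide or have interleaved endpoints. By (3), the union of the diameters has length less than $1$. So the endpoints also coincide or interleave on the terminal's circle, and the two chords meet. This proves the claim.

Split $\Gamma$ at a double point $z$ given by Lemma III.1, and apply $r$ to both loops. If one of the two cuts falls in a free link, the extra cost is at most $\beta$. If both fall in the same labeled link, the two outer pieces of that link are consecutive in one loop. They merge into one link, and the extra cost is again at most $\beta$.

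Otherwise the cuts fall in two different labeled links, one from $a$ to $b$ with label $x$ and one from $a'$ to $b'$ with label $y$. One loop contains the passage $a\to r(z)\to b'$ and the other contains $a'\to r(z)\to b$. Each passage costs $c(x)+c(y)$. By the claim, $[a,b]$ and $[a',b']$ share a point $p$.

Let $\pi_x(q)=|q-o_x|^2-R_x^2$, where $o_x$ and $R_x$ are the center and radius of $Z_x^\eta$, and define $\pi_y$ likewise. By symmetry, assume $\pi_y(p)\le\pi_x(p)$. The function $\pi_y-\pi_x$ is affine, so it is nonpositive at $a$ or at $b$. At that endpoint $\pi_y\le\pi_x\le0$, so the endpoint lies in $W_y$.

One of the two passages thus has both ends in the path-connected set $W_y$. Replace it by a single link labeled $y$. By (3) the winding numbers are unchanged, and the extra cost is now $c(y)\le\beta$. □

### B. Construction of BLUE's policy

The following lemma, proved in Appendix VI-C, converts curves near $K$ into paths.

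**Lemma III.2.** *For every $\varepsilon>0$ there is $\delta>0$ with the following properties. Two points of $K$ at distance less than $\delta$ are joined by a curve in $K$ of diameter less than $\varepsilon$. A point of $K$ at distance less than $\delta$ from a boundary circle of $C$ is joined to that circle by such a curve.*

**Proposition III.2.** (Level curve policy) *There are a number $\kappa\ge\lambda-(m-1)\beta$ and a strategy for BLUE such that*

$$\mathbb P(\gamma\text{ meets }Z_x)\le c(x)/\kappa\qquad\text{for all }x\in X'.$$

*If $m\ge2$, one can take $\kappa>\lambda-(m-1)\beta$.*

*Proof.* Take $\delta$ from Lemma III.2 with $\varepsilon=\rho/2$. Divide $C$ into closed squares of side $h$, where $4h<\min\{\delta,\rho\}$. Lift this grid to the strip $\mathbb R\times[0,1]$, and let $\tau$ be translation by $(1,0)$.

For $x\in X'$, let $Q_x$ be the union of the squares of $C$ that meet the closed $\rho$-neighborhood of $Z_x\cap\Omega$. We may ignore sites for which this is empty. Then $Q_x$ is connected and $Q_x\subset W_x$. The components of its preimage in the strip are the $\tau$-translates of any one of them.

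*A periodic graph.* Define a graph $H$ whose vertices are the squares of the strip.

- Two squares with a common side are joined by an edge of length $0$ if neither meets the preimage of $K$.
- Two squares in the same component of the preimage of $Q_x$, for some $x\in X'$, are joined by an edge. Its length is the infimum of $c(x)$ over all such $x$.

A walk from a square $\sigma$ to $\tau^w\sigma$ gives fences of winding number $w$ through the centers of its squares. Their costs come arbitrarily close to the length of the walk. By Proposition III.1, for $w\ne0$ this length is at least

$$|w|\big(\lambda-(m-1)\beta\big)+(m-1)\beta.\tag{4}$$

Since $c(x)<\lambda$, it follows that no component of the preimage of $Q_x$ contains two translates of one square. So each component has at most $h^{-2}$ squares, and the quotient multigraph $H/\tau$ is finite.

Let $\kappa_0\in(0,\infty]$ be the least ratio of length to $|w|$ among the simple cycles of $H/\tau$ of winding number $w\neq0$. There are finitely many such cycles. So (4) gives $\kappa_0\ge\lambda-(m-1)\beta$, with strict inequality if $m\ge2$. We construct the strategy for any finite $\kappa\in(0,\kappa_0]$.

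Closed walks decompose into simple cycles. Hence the distance $d$ in $H$, which may be infinite, satisfies

$$d(\sigma,\tau^w\sigma)\ge|w|\kappa\qquad(w\in\mathbb Z).\tag{5}$$

*A potential.* Let $n(\sigma)$ be the integer part of the abscissa of the center of $\sigma$, and put

$$\varphi(\sigma)=\inf_{\sigma'}\big[d(\sigma',\sigma)+\kappa\,n(\sigma')\big].$$

This is at most $\kappa n(\sigma)$. If $d(\sigma',\sigma)<\infty$, then (5) gives $d(\tau^w\sigma',\sigma)\ge|w|\kappa-d(\sigma',\sigma)$. So the bracket is bounded below on each of the finitely many $\tau$-orbits, and $\varphi$ is finite. By construction,

$$\varphi(\tau\sigma)=\varphi(\sigma)+\kappa,\qquad|\varphi(\sigma)-\varphi(\sigma')|\le d(\sigma,\sigma').\tag{6}$$

*Level curves.* For $\theta\in[0,\kappa)$, call a square *low* if $\varphi<\theta$ on it, and *high* otherwise. Squares far to the left are low and squares far to the right are high. The sides that separate a low square from a high square form a finite graph. Its vertices inside the strip have even degree, and its vertices on the boundary have degree one. An odd number of them lie at height $0$. By the handshake lemma, some component reaches both height $0$ and height $1$.

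Choose a grid curve $g_\theta$ in this graph from height $0$ to height $1$. By (6), each side used by $g_\theta$ borders a square that meets the preimage of $K$. Project $g_\theta$ to $C$, and pick a point of $K$ within $\sqrt2h$ of each vertex. Consecutive points are less than $4h$ apart.

Lemma III.2 joins these points, and connects the first and the last to the terminals. We obtain a path $\gamma_\theta$ in $K$ that stays within distance $\rho$ of the projection of $g_\theta$. Since $\varphi$ takes finitely many values modulo $\kappa$, we need only finitely many different paths. BLUE plays $\gamma_\theta$ with $\theta$ uniform on $[0,\kappa)$.

*Probability of ambush.* By (6), the values of $\varphi$ on one component of the preimage of $Q_x$ lie in an interval $J_x$ of length $c(x)$. Suppose that $\gamma_\theta$ meets $Z_x$. Then some point of $g_\theta$ projects to within $\rho$ of $Z_x\cap\Omega$. That point belongs to a low square and a high square, both in the same component of the preimage of $Q_x$. Therefore $\theta\in J_x+\kappa\mathbb Z$, which has probability at most $c(x)/\kappa$. □

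### C. Value of the game

**Theorem III.1.** (Value and minimal cut) *Consider a game of type $m\in\{1,2,3\}$. If $\ell=\infty$, then $\mathcal V^*=0$. Otherwise the following hold.*

*(a) If $m=1$, then $\mathcal V^*=1/\ell$. It is optimal for RED to choose each site $x$ of a minimal cut with probability $c(x)/\ell$. If $\alpha$ takes finitely many values, BLUE has an optimal strategy supported on finitely many paths.*

*(b) If $m\in\{2,3\}$, then*

$$\max\Big\{\frac{\ell}{m},\ \ell-(m-1)\bar c\Big\}\ \le\ \frac1{\mathcal V^*}\ \le\ \ell.\tag{7}$$

*Proof.* Let $\ell<\infty$, and let RED play as in (a). Every path meets the zone of some site $x$ of the cut, so RED expects at least $\alpha(x)c(x)/\ell=1/\ell$. This holds in all three types.

Now let $\lambda$ be certified. Apply Proposition III.2 with $\beta=\lambda/m$ and $X'=\{x:c(x)<\lambda/m\}$. Then $\kappa\ge\lambda/m$, so a site in $X'$ earns at most $\alpha(x)c(x)/\kappa\le m/\lambda$. Any other site has reward at most $m/\lambda$. Hence $\mathcal V^*\le m/\lambda$.

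By Lemma II.1 we may let $\lambda\uparrow\ell$, and we may take $\lambda=\ell$ when $\ell$ is finite and $\alpha$ has finitely many values. This proves the case $\ell=\infty$, part (a), and the first term of (7).

The second term exceeds the first only if $\bar c<\ell/m$. In that case take $m\bar c<\lambda<\ell$, $\beta=\bar c$ and $X'=\{x:\alpha(x)>0\}$. Proposition III.2 gives $1/\mathcal V^*\ge\lambda-(m-1)\bar c$. Let $\lambda\uparrow\ell$. □

**Corollary III.1.** (Unit reward) *Let $\alpha\equiv1$ and $\ell<\infty$.*

- *In type 1, there are $\ell$ paths no two of which meet a common zone. Choosing uniformly among them is optimal.*
- *In type 2, $\lceil1/\mathcal V^*\rceil=\ell$.*
- *In type 3, $\lceil1/\mathcal V^*\rceil\in\{\ell-1,\ell\}$.*

*Proof.* The integer $\ell$ is certified. Suppose $\ell>m$, so that (1) holds with $\lambda=\ell$, $\beta=1$ and $X'=X$. For $m\ge2$, Proposition III.2 gives $1/\mathcal V^*>\ell-m+1$, as required.

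For $m=1$, run the construction with $\kappa=\ell$. Then $\varphi$ is integer-valued, and each $J_x$ can be taken with integer ends. Hence $J_x+\ell\mathbb Z$ contains exactly one of the levels $\frac12,\frac32,\dots,\ell-\frac12$. These levels give the required paths.

If $\ell=m\ge2$, no zone meets all paths of $P$. Choosing uniformly in $P$ shows that $1/\mathcal V^*>1=\ell-m+1$. The remaining cases are immediate. □

### D. Point terminals and disconnected zones

**Corollary III.2.** *Inequality (7) also holds when $s,t$ are two points and $F\subset\mathbb R^2$ is arbitrary, with $m=2$ for disks and $m=3$ for connected zones.*

*Proof.* Take $\lambda<\ell$, a certificate $(P,\eta)$, and the union $K$ of its paths. The set $X_0=\{x:c(x)\le\lambda\}$ is compact, and sites outside it pay less than $1/\lambda$. We may assume that it is nonempty. No site of $X_0$ is a cut by itself, so the zones of $X_0$ all avoid fixed neighborhoods of $s$ and $t$.

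The first assertion of Lemma III.2 holds in the Euclidean metric, with the same proof. So there are small disks $s',t'$ about $s,t$, avoided by those zones, such that each point of $K$ in either disk is joined to its center by a curve in $K$ avoiding those zones.

Consider the game with terminals $s',t'$, sites $X_0$, and the part of $K$ in the new arena as free space. Every path of $P$ contains a path of this game, so its minimal cut has capacity at least $\lambda$. Its paths extend to $s$ and $t$ without meeting further zones of $X_0$. Apply Theorem III.1 and let $\lambda\uparrow\ell$. □

**Corollary III.3.** *If every $Z_x\cap\Omega$ has at most $p$ components, then $\mathcal V^*\le p/\ell$ for boundary terminals and $\mathcal V^*\le(p+2)/\ell$ for interior terminals.*

*Proof.* Take $m=1$ or $m=3$, respectively. Connectedness was used only to obtain a single interval $J_x$. Now $Q_x$ has at most $p$ components, so the bound in Proposition III.2 becomes $p\,c(x)/\kappa$. Choose $\beta=\lambda/(p+m-1)$ and $X'=\{x:c(x)<\beta\}$. Then $\kappa\ge p\beta$, and every site earns at most $1/\beta$. Let $\lambda\uparrow\ell$. □

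## IV. Extremal Environments

All examples in this section have unit reward.

### A. Disks

**Theorem IV.1.** *Every $v\in(0,1)$ is the value of a game of type 2 with congruent disks, unit reward and no obstacles. Neither constant in (7) can be improved for $m=2$.*

*Proof.* Let $s$ be the unit disk, let $t$ be the exterior of the concentric circle of radius $10$, and let $F=\Omega$. The zones are the disks of radius $R\in(\frac12,\frac32)$ whose centers are at distance $\frac12$ from the origin. Each covers a fraction $v$ of the unit circle, and $v$ runs through $(0,1)$ as $R$ varies.

A uniformly random site covers BLUE's starting point with probability $v$. Conversely, each zone is convex and contains the origin, so it meets a radial path only if it covers the starting point. A uniformly random radial path therefore holds RED to $v$.

Hence $\mathcal V^*=v$, and $\ell=\lceil1/v\rceil$ by Corollary III.1. As $v\uparrow1$, we have $\ell\,\mathcal V^*\to2$. As $1/v$ decreases to any positive integer, $\ell-1/\mathcal V^*\to1$. □

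The formula $\mathcal V^*=1/\ell$ also fails when RED may place a disk anywhere, as in [1]. In the same arena, allow all disks of a fixed radius $R<1$ centered within distance $10$ of the origin. A disk whose diameter is a chord of the unit circle covers an arc of angle $2\arcsin R$.

No zone subtends a larger angle within $\Omega$. Indeed, $Z_x\cap\Omega$ is connected, and two points of $\Omega$ at angular distance $\psi\le\pi$ are at least $2\sin(\psi/2)$ apart. Rotation-invariant strategies as above give

$$\mathcal V^*=\frac{\arcsin R}{\pi}.$$

This is in general not the reciprocal of an integer. The conjecture of [1] is thus false for interior terminals.

### B. Connected zones

**Theorem IV.2.** *For every integer $q\ge1$ and every $\varepsilon>0$, there is a game of type 3 with finitely many sites, unit reward and no obstacles such that $\ell=q+2$ and $1/\mathcal V^*<q+\varepsilon$. Neither constant in (7) can be improved for $m=3$.*

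*Proof.* Let $n\ge2q+3$ be odd. In the strip $\mathbb R\times[-2,3]$, consider the arcs

$$A_k=\Big\{\Big(k+u,\ \cos\pi u+\frac un\Big):0\le u\le n-1\Big\},\qquad k\in\mathbb Z.$$

Let $F=\Omega$ be the strip modulo horizontal translation by $qn$, embedded as a planar annulus. The zones are the $qn$ images of the arcs.

At a common abscissa $\xi$, the heights of $A_j$ and $A_k$ differ by

$$\big((-1)^j-(-1)^k\big)\cos\pi\xi+\frac{k-j}{n}.$$

If $k-j$ is even and nonzero, this never vanishes. If $|k-j|$ is odd and at most $n-2$, the common abscissas include an interval between consecutive integers, on which the difference has a zero. If $|k-j|\ge n$, there is no common abscissa. So for $j\ne k$,

$$A_j\cap A_k\ne\emptyset\iff|k-j|\text{ is odd and at most }n-2.\tag{8}$$

*Every path meets at least $n-2$ zones.* Take three distinct residues modulo $n$. Their three cyclic gaps lie in $[1,n-2]$ and sum to $n$, so either none or exactly two of the gaps are even. Replace each even gap $g$ by $g-n$. We obtain three steps allowed by (8), with sum $n$ or $-n$.

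Repeating these steps gives a periodic chain of arcs that runs from one end of the strip to the other. Its indices lie in the three chosen classes, and every lifted path meets it. A lifted path therefore misses at most two classes modulo $n$. RED's uniform strategy now gives

$$\mathcal V^*\ge\frac{n-2}{qn}.\tag{9}$$

*Every cut has at least $q+2$ sites.* The zones of a cut $B$ form a finite graph that separates the boundary circles. This graph contains a cycle of nonzero winding number. Lifting the cycle gives a walk on $\mathbb Z$, with steps allowed by (8), whose displacement is a nonzero multiple of $qn$. By splitting at repeated residues modulo $qn$, we may assume that the walk has $e\le|B|$ steps.

Suppose $e\le q+1$. The displacement has absolute value at most $(q+1)(n-2)<2qn$, so it equals $\pm qn$. All steps are odd and $n$ is odd, so $e\equiv q\pmod 2$. Thus $e\le q$. But then the displacement has absolute value at most $q(n-2)<qn$, a contradiction.

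Finally, (9) and Corollary III.1 give $\ell<qn/(n-2)+2<q+3$. Hence $\ell=q+2$, and (9) gives $1/\mathcal V^*<q+\varepsilon$ for large $n$. As $n\to\infty$, we have $\ell-1/\mathcal V^*\to2$, and for $q=1$ also $\ell\,\mathcal V^*\to3$. □

### C. The polygonal game

Let $F$ be a polygon with holes, let $s,t$ be disjoint edges of its outer boundary, and let the zones be disks. If $s$ and $t$ lie on the boundary of the convex hull of $F$, we take the hull as arena. The game is then of type 1, and Theorem III.1(a) extends the formula of [1] to position-dependent radii and rewards.

Without some such hypothesis the formula can fail. For $a\in\{0,5,10\}$, let $L_a$ be the polygonal line through

$$(0,20+a),\ (-20-a,20+a),\ (-20-a,-20-a),\ (20+a,-20-a),\ (20+a,32+a),\ (-10,32+a).$$

Add the segments $\{0\}\times[20,30]$ and $\{-10\}\times[32,42]$, and thicken the union by $\frac1{10}$ in the maximum norm. The result is a polygon with two holes and three spiral lanes. Let $s$ be its edge at abscissa $0.1$ and $t$ its edge at abscissa $-10.1$. Let the radius be $3$.

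Every path traverses a whole lane. Each lane is blocked by two of the three disks centered at $(-5,22.5)$, $(-5,27.5)$ and $(-5,30)$. So $\mathcal V^*\ge\frac23$.

Conversely, extend each $L_a$ to the terminals. A disk of radius $3$ meeting both $L_0$ and $L_{10}$ must meet them at heights $32$ and $30$. It then lies in $[-17,7]\times[26,36]$, which $L_5$ avoids. Choosing uniformly among the three lines holds RED to $\frac23$. Hence $\mathcal V^*=\frac23$, whereas Theorem III.2 of [1] predicts the reciprocal of an integer.

A constant bound nevertheless holds for all the polygonal games of this subsection. Attach a thin circular segment to the outside of each of the edges $s$ and $t$, and use these as interior terminals. A disk meets the boundary of each terminal in at most two connected pieces. If its intersection with the arena is disconnected, every component contains such a piece. There cannot be four components, since the parts attached to $s$ and to $t$ would then disconnect the disk. Corollary III.3 with $p=3$ gives $1/\ell\le\mathcal V^*\le5/\ell$. We do not claim that the constant $5$ is optimal.

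## V. Conclusion

For connected zones and boundary terminals, a minimal cut determines the value of the planar ambush game, for any obstacles and any upper semicontinuous reward. With interior terminals, randomizing over a minimal cut still secures half of the value in the round case, and a third of it for connected zones. Neither fraction can be raised. In these two cases our results are sharp bounds, and we give no general formula for the value.

Planarity is essential. In $\mathbb R^3$, take $n$ disjoint balls as zones. Let $F$ consist of disjoint arcs from $s$ to $t$, one for each set of $k$ balls, meeting exactly the balls outside that set. Then $\ell=k+1$ and $\mathcal V^*\ge1-k/n$, so $\ell\,\mathcal V^*$ is unbounded.

## VI. Appendix

### A. Finite certificates

*Proof of Lemma II.1.* Let $Y_\lambda$ be the space of nonempty tuples of sites with total capacity at most $\lambda$. Such a tuple has at most $\lambda\max\alpha$ entries, and $c$ is lower semicontinuous. So $Y_\lambda$ is compact.

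Let $\lambda<\ell$. No tuple $y\in Y_\lambda$ is a cut, so some path $\gamma_y$ stays at distance more than $2\eta_y>0$ from its zones. The set $\{(x,z):z\in Z_x\}$ is compact. Hence, for all tuples in a neighborhood of $y$, the zones stay at distance more than $\eta_y$ from $\gamma_y$.

Cover $Y_\lambda$ by finitely many such neighborhoods. Let $P$ consist of the corresponding paths and one arbitrary path, and let $\eta>0$ be at most each corresponding $\eta_y$. If the sets $Z_x^\eta$, $x\in B$, meet every path of $P$, then $c(B)>\lambda$. Thus $\lambda$ is certified.

Now let $\ell<\infty$. The tuples of $Y_{\ell+1}$ whose zones meet a given path form a closed set. So the cuts in $Y_{\ell+1}$ form a nonempty compact set, on which the capacity attains its minimum $\ell$.

If $\alpha$ takes finitely many values, choose $\lambda<\ell$ such that no finite set of sites has capacity in $(\lambda,\ell)$. The pair $(P,\eta)$ above then certifies $\ell$. □

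### B. Splitting a closed curve

*Proof of Lemma III.1.* For $0\le h\le1$, put $\Phi_u(h)=g(u+h)-g(u)-(1,0)$. Each $\Phi_u$ runs from $(-1,0)$ to $(w-1,0)$. Suppose that none of these curves passes through the origin. Then they are all homotopic in the punctured plane with fixed endpoints, so they have the same total change of argument.

The second coordinate of $g$ is periodic. If $u$ minimizes it, $\Phi_u$ stays in the closed upper half-plane and its argument changes by $-\pi$. If $u$ maximizes it, $\Phi_u$ stays in the closed lower half-plane and its argument changes by $+\pi$. This is a contradiction. So $\Phi_u(h)=0$ for some $u$ and $h$, necessarily with $0<h<1$. Take $v=u+h$. □

### C. Short connections in a finite union of paths

*Proof of Lemma III.2.* Suppose that the first assertion fails for some $\varepsilon$. Since $P$ is finite, there are $\gamma,\gamma'\in P$ and offending pairs $\gamma(u_i),\gamma'(v_i)$ whose distances tend to $0$. After passing to a subsequence, $u_i\to u$ and $v_i\to v$. Then $\gamma(u)=\gamma'(v)$. Follow $\gamma$ from $u_i$ to $u$, and then $\gamma'$ from $v$ to $v_i$. This curve lies in $K$ and its diameter tends to $0$, a contradiction.

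For the second assertion, take offending points $\gamma(u_i)$ approaching a boundary circle, with $u_i\to u$. Then $\gamma(u)$ lies on that circle. The piece of $\gamma$ between $u_i$ and $u$ has diameter tending to $0$, again a contradiction. □
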